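\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal T}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Least cores in energy community games:\\
a general formula and sharp approximation thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the energy sharing game, prosumers exchange energy over $m$ time steps through an
aggregator with veto power. A formula for the least core value is known when the core is
nonempty, and the gap between its computable bounds grows with the number of prosumers.
Here an exact formula is given for every such game, balanced or not. For convex data, bounds
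are then proved whose accuracy does not depend on the number of prosumers. If there are no
admission fees and the horizon splits into independent periods of at most $\ell$ steps, the
number of players in the known lower bound can be replaced by $\ell+2$, which is tight. For
linear data, the threshold for polynomial-time approximation in this setting is exactly
$(\ell+1)/2$. When fees make the core empty, a single convex program gives the least core value
up to essentially $m$ times the largest fee, and improving this error by a constant factor is
NP-hard.
\end{abstract}

\section{Introduction}

An energy community gathers prosumers who exchange electricity with the help of an aggregator
and must agree on how to split the gain. \citet{Bigi} describe this situation by the
\emph{Energy Sharing Game} (ESG). Its player set $N$ consists of a set $U$ of users and of the
aggregator, who is a veto player. The worth $v(S)$ of a coalition is the optimal gain from
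trading over $m$ time steps, net of admission fees. The most stable allocations form the least
core \citep{MPS}, and the margin that they leave to every coalition is the least core value
$\eps^*$.

The main result of \citet[Theorem~5]{Bigi} is that, if the core is nonempty, $\eps^*$ equals
\begin{equation}\label{e:hat}
 \hat\eps=\min_{\emptyset\ne T\subseteq U}\frac{v(N)-v(N\setminus T)}{|T|+1}.
\end{equation}
For monotonic games it also gives the computable bounds
\begin{equation}\label{e:old}
 \mu/|N|\le\eps^*\le\mu/2,
\end{equation}
where $\mu$ is the smallest marginal contribution of a user. This leaves three gaps. No general
formula and no computable lower bound are given when the core is empty. The minimum in
\eqref{e:hat} has exponentially many terms. Finally, the bounds \eqref{e:old} drift apart as the
community grows, although the experiments in that paper suggest that leaving out one user at a
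time is very accurate.

The closest other works are the nucleolus algorithm for veto games of \citet{AF} and the row
generation method for energy communities of \citet{Fioriti}, neither of which has a polynomial
time guarantee. For other classes of games, the least core has been the subject of polynomial
algorithms \citep{MSS,LXF}, approximation algorithms \citep{SU} and hardness results
\citep{FKP}.

This paper addresses all three gaps. Theorem~\ref{t:exact} gives $\eps^*$ for every ESG.
Theorems~\ref{t:nofee} and~\ref{t:bal} show that, for convex data, the accuracy of coalitions
that leave out few users is governed by the number $\ell\le m$ of time steps that are linked
together, for instance by storage. The number of users plays no role. In particular, without
fees, $|N|$ can be replaced by $\ell+2$ in \eqref{e:old}, so that the two bounds are within a
factor $3/2$ when the time steps are independent. Theorem~\ref{t:price} estimates $\eps^*$ in
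the unbalanced case through energy prices. Theorems~\ref{t:mult} and~\ref{t:add} show that the
resulting approximation guarantees are the best possible in polynomial time, unless
$\mathrm P=\mathrm{NP}$.

Several classical ideas are used. The exact formula continues the duality analysis of
\citet[Section~5.3]{Bigi}. The bounds rely on the decomposition of a vector into elementary
vectors \citep{Rock}, on allocations built from prices \citep{ShSh,Owen}, and on
Shapley--Folkman rounding \citep{Starr}. The Steinitz lemma is applied in the manner of
\citet{EW}, and one reduction uses pairwise independent hashing \citep{CW}.

Section~\ref{s:pre} fixes the notation and states the results that are quoted.
Section~\ref{s:esg} recalls the game and proves the key lemma. Sections~\ref{s:nofee}
and~\ref{s:fee} treat communities without and with fees. Section~\ref{s:algo} determines the
approximation thresholds.

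\section{Preliminaries}\label{s:pre}

We write $x(S)=\sum_{i\in S}x_i$ and $t_+=\max\{t,0\}$. The \emph{strong $\eps$-core} of a game
$(N,v)$ with transferable utility is
\[
 C_\eps=\{x\in\R^N:\ x(N)=v(N),\ \ x(S)\ge v(S)+\eps\ \text{ for all }
 \emptyset\ne S\subsetneq N\}.
\]
The \emph{least core value} is $\eps^*=\max\{\eps: C_\eps\ne\emptyset\}$, and the \emph{least
core} is $C_{\eps^*}$. The game is \emph{balanced} if its core $C_0$ is nonempty, that is, if
$\eps^*\ge0$.

Besides linear programming duality and the minimax theorem, we use three known facts. In the
last two, $\alpha$ is the largest size of an independent set, that is, of a set of vertices that
contains no edge.
\begin{enumerate}[(F1)]
\item Vectors of $\R^m$ with maximum norm at most $\Delta$ and zero sum can be ordered so that
all partial sums have maximum norm at most $m\Delta$ \citep{GS}.
\item For every constant $C>1$, given a graph and a positive integer $k$, it is NP-hard to
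distinguish $\alpha\le k$ from $\alpha\ge Ck$ \citep{AS,ALMSS}.
\item For every $\eta\in(0,1/2)$ there is $k\ge3$ such that, given a $k$-uniform hypergraph with
vertex set $V$, it is NP-hard to distinguish $\alpha\le\eta|V|$ from $\alpha\ge(1-\eta)|V|$
\citep{DGKR}.
\end{enumerate}

\section{The Energy Sharing Game}\label{s:esg}

Let $N=U\cup\{a\}$, where $a$ is the aggregator and $n=|U|\ge3$. User $i$ chooses a \emph{plan}
$\xi_i=(z_i,y_i^+,y_i^-)$ in a compact set $D_i\subset\R^{n_i}\times\R^m_+\times\R^m_+$ and
receives a continuous benefit $f_i(\xi_i)$. The variables $z_i$ are internal, while $y_i^+$ and
$y_i^-$ list the energy sent and received at each time step. The net export is
$e(\xi_i)=y_i^+-y_i^-$. The set $D_i$ contains plans with $y_i^+=y_i^-=0$, and $o_i$ denotes a
best one among them. Shared energy earns a continuous reward $f_a\ge0$ with $f_a(0)=0$. The gain
of $R\subseteq U$ is
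\begin{equation}\label{e:w}
 w(R)=\max\Big\{\sum_{i\in R}\big[f_i(\xi_i)-f_i(o_i)\big]+f_a\Big(\sum_{i\in R}y_i^+\Big):\
 \xi_i\in D_i,\ \sum_{i\in R}e(\xi_i)=0\Big\}.
\end{equation}
User $i$ has an admission fee $c_i\ge0$, and $\bar c=\max_ic_i$. The ESG is defined by
$v(R\cup\{a\})=w(R)-c(R)$ if $|R|\ge2$, while all other coalitions have worth $0$.

Let $\T$ be the family of nonempty subsets of $U$. For $T\subseteq U$ put
\[
 g(T)=v(N)-v(N\setminus T),\qquad L(T)=w(U)-w(U\setminus T).
\]
The marginal contribution of user $i$ is $M^v(i)=g(\{i\})$, and $\mu=\min_{i\in U}M^v(i)$. An
additional user can always choose $o_i$, so $w$ and $L$ are nonnegative and nondecreasing.
Moreover,
\begin{equation}\label{e:gL}
 g(T)=L(T)-c(T)\ \text{ if }|T|\ne n-1,\qquad g(T)=g(U)=v(N)\ \text{ if }|T|=n-1 .
\end{equation}
The nonempty proper coalitions are the sets $T$ and $N\setminus T$ with $T\in\T$. Hence a vector
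$x$ with $x(N)=v(N)$ lies in $C_\eps$ if and only if
\begin{equation}\label{e:core}
 \eps\le x(T)\le g(T)-\eps\qquad\text{for all }T\in\T .
\end{equation}
For $\eps\ge0$, this system is solvable exactly when $x_i=\eps$ $(i\in U)$ solves it, that is,
when $\eps\le\hat\eps$. This is the formula of \citet{Bigi}. In particular, the game is balanced
if and only if $g\ge0$.

If the reward is linear, $f_a(t)=\gamma^\top t$, then the objective in \eqref{e:w} is the sum of
the \emph{surpluses}
\[
 \sigma_i(\xi_i)=f_i(\xi_i)-f_i(o_i)+\gamma^\top y_i^+ ,
\]
which satisfy $\sigma_i(o_i)=0$. We use the following terms.
\begin{enumerate}[a)]
\item The ESG has \emph{convex data} if $f_a$ is linear, each $D_i$ is convex and each $f_i$ is
concave. This does not make it a convex game.
\item It has \emph{linear data} if, in addition, each $D_i$ is given by linear inequalities, each
$f_i$ is linear, and all coefficients and fees are rational.
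\item An ESG with convex data has \emph{span} $\ell$ if the time steps and the internal variables
can be split into \emph{periods} of at most $\ell$ time steps each, so that every $D_i$ is a
Cartesian product and every $f_i$ is a sum over the periods. Then $w$ and $L$ are the sums of the
corresponding functions of the periods.
\end{enumerate}
The choice $\ell=m$ is always allowed. If only batteries link the time steps, and they must reach
a prescribed level every midnight, then the days are periods.

Our bounds come from mixing two optimal solutions. Assume that $f_a$ is linear and fix $T\in\T$.
Let $\xi^0$ be optimal for $w(U)$. Let $\xi^1$ be optimal for $w(U\setminus T)$, extended by
$\xi^1_i=o_i$ for $i\in T$. Define
\begin{equation}\label{e:K}
 d_i=e(\xi_i^1)-e(\xi_i^0),\qquad \theta_i=\sigma_i(\xi_i^0)-\sigma_i(\xi_i^1),\qquad
 K=\Big\{t\in[0,1]^U:\sum_{i\in U}t_id_i=0\Big\}.
\end{equation}
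Then $\mathbf 1\in K$ and $\theta^\top\mathbf 1=L(T)$. Take $t\in K$, and suppose that the data
are convex or that $t$ is binary. The plans $(1-t_i)\xi^0_i+t_i\xi^1_i$ are feasible, their net
exports sum to zero, and their total surplus is at least $w(U)-\theta^\top t$. The users $i\in T$
with $t_i=1$ choose $o_i$ and can be dropped. Therefore
\begin{equation}\label{e:mix}
 0\le L(\{i\in T: t_i=1\})\le\theta^\top t .
\end{equation}

\begin{lemma}\label{l:key}
Consider an ESG with convex data and span $\ell$. Let $\rho\in\R^U_+$ and
$L_\rho(\cdot)=L(\cdot)+\rho(\cdot)$, and let $T\in\T$ have $k$ elements.
\begin{enumerate}[a)]
\item $\sum_{i\in T}L_\rho(\{i\})\le\min\{k,\ell+1\}\,L_\rho(T)$.
\item For every integer $1\le r\le k$, some $T'\subseteq T$ with $|T'|=r$ satisfies
\[
 L_\rho(T')\le\frac{\min\{k,r+m\}}{k}\,L_\rho(T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a) The factor $k$ follows from monotonicity. The inequality with the factor $\ell+1$ is preserved
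by sums and is trivial for $\rho(\cdot)$. We may thus assume that $\rho=0$ and that there is a
single period, so that $m\le\ell$.

The pointed cone $\{t\ge0:\sum_it_id_i=0\}$ is defined by at most $\ell$ equations. Hence its
extreme rays have at most $\ell+1$ positive entries. Write $\mathbf 1=t^1+\dots+t^J$ with each
$t^j$ on an extreme ray. The sum of any subfamily of these vectors lies in $K$. In particular,
$\theta^\top t^j\ge0$ by \eqref{e:mix}. For $i\in T$, the sum of the vectors with $t^j_i>0$ has
$i$-th entry $1$. So \eqref{e:mix} and monotonicity give
\[
 L(\{i\})\le\sum_{j:\,t^j_i>0}\theta^\top t^j .
\]
When these inequalities are added over $i\in T$, each $j$ appears at most $\ell+1$ times. The
total is therefore at most $(\ell+1)\,\theta^\top\mathbf 1=(\ell+1)L(T)$.

b) If $k\le r+m$, any $T'$ works by monotonicity. Otherwise, minimize
$\theta^\top t+\sum_{i\in T}\rho_it_i$ over the polytope $\{t\in K: t(T)=r+m\}$. This polytope
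contains $\frac{r+m}{k}\mathbf 1$, so an optimal vertex $t$ has value at most
$\frac{r+m}{k}L_\rho(T)$. The vertex has at most $m+1$ fractional entries. Those indexed by $T$
add up to an integer smaller than $m+1$. Hence at least $r$ entries indexed by $T$ are equal to
$1$. By \eqref{e:mix} and monotonicity, any $r$ of them form a suitable $T'$.
\end{proof}

\section{The least core in the absence of admission fees}\label{s:nofee}

Without fees we have $g\ge0$, so $\eps^*=\hat\eps$. For $1\le r\le n-2$, let
\[
 \eps_r=\min\{g(T)/(|T|+1):\ T\in\T,\ |T|\le r\}
\]
be the minimum \eqref{e:hat} restricted to the coalitions that leave out at most $r$ users. Thus
$\eps_1=\mu/2$. The next statement is the case $\bar c=0$ of Theorem~\ref{t:bal}, which is proved
in the following section.

\begin{theorem}\label{t:nofee}
Consider an ESG with convex data, span $\ell$ and no fees.
\begin{enumerate}[a)]
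\item $\mu/(\ell+2)\le\eps^*\le\mu/2$.
\item For $1\le r\le n-2$,
\[
 \eps^*\le\eps_r\le\min\Big\{1+\frac{m}{r+1},\ \frac{\ell+1}{2}\cdot\frac{r+2}{r+1}\Big\}\,\eps^*.
\]
\end{enumerate}
\end{theorem}

The lower bound in a) is attained by arbitrarily large communities, and it fails without
convexity. In all the constructions of the paper, $f_a=0$ and sending energy costs nothing.

\begin{example}
Take $s\ge2$ periods of $\ell$ steps, each with its own group of $\ell+1$ users. In a group, the
$j$-th user can send up to one unit at step $j$, for $j\le\ell$. The last user can receive the
same amount $z\in[0,1]$ at all $\ell$ steps, and earns $z$. Then $g(T)$ is the number of groups
that meet $T$. Hence $\mu=1$ and
\[
 \eps^*=\min_{1\le j\le s}\frac{j}{j(\ell+1)+1}=\frac1{\ell+2}.
\]
For a nonconvex instance, take $m=1$ and $n-1$ users who can each send up to one unit. The last
user either receives nothing, or receives exactly $n-1$ units and earns $1$. Then $g=1$ on $\T$,
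and $\eps^*=\mu/|N|$.
\end{example}

\section{The least core in the presence of admission fees}\label{s:fee}

With fees, the game need not be monotonic or balanced. None of the results below assumes
monotonicity.

\subsection{The balanced case}

\begin{theorem}\label{t:bal}
Consider an ESG with convex data and span $\ell$.
\begin{enumerate}[a)]
\item If $M^v(i)\ge\ell c_i$ for all $i\in U$, then the game is balanced.
\item If the game is balanced, then $\eps^*\ge(\mu-\ell\bar c)/(\ell+2)$.
\item If the game is balanced and $1\le r\le n-2$, then
\[
 \eps^*\le\eps_r\le\eps^*+\frac{m}{r+1}\,(\eps^*+\bar c)
 \qquad\text{and}\qquad
 \eps_r\le\frac{\ell+1}{2}\cdot\frac{r+2}{r+1}\,\eps^*+\frac{\ell}{2}\,\bar c .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) The assumption reads $L(\{i\})\ge(\ell+1)c_i$. Lemma~\ref{l:key}~a) with $\rho=0$ gives
$L(T)\ge c(T)$ for all $T$. Hence $g\ge0$ by \eqref{e:gL}.

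b) Let $T$ attain the minimum in \eqref{e:hat}, and let $k=|T|$. By \eqref{e:gL} and $v(N)\ge0$,
the set $U$ is at least as good as any set of $n-1$ users, so we may assume $k\ne n-1$. Choose
$\rho_i=\bar c-c_i$. Then $L_\rho(T')=g(T')+\bar c\,|T'|$ whenever $|T'|\ne n-1$. Since
$g(T)=(k+1)\eps^*$ and $\eps^*\ge0$, every $\kappa\in[0,k]$ satisfies
\begin{equation}\label{e:kappa}
 \frac\kappa k\,L_\rho(T)=\kappa\Big(1+\frac1k\Big)\eps^*+\kappa\bar c
 \le(\kappa+1)\eps^*+\kappa\bar c .
\end{equation}
For $\kappa=\min\{k,\ell+1\}$, Lemma~\ref{l:key}~a) gives
\begin{equation}\label{e:mu}
 \mu+\bar c\le\frac\kappa k\,L_\rho(T).
\end{equation}
Hence $\mu+\bar c\le(\ell+2)\eps^*+(\ell+1)\bar c$, as claimed.

c) Clearly $\eps_r\ge\hat\eps=\eps^*$. Keep $T$ and $\rho$ as in b). If $k\le r$, then
$\eps_r=\eps^*$ and we are done, so let $k\ge r+1$. Take $T'$ from Lemma~\ref{l:key}~b) and apply
\eqref{e:kappa} with $\kappa=\min\{k,r+m\}$. This yields
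\[
 (r+1)\eps_r+r\bar c\le L_\rho(T')\le(r+m+1)\eps^*+(r+m)\bar c,
\]
which is the first upper bound. Next, \eqref{e:mu} and the equality in \eqref{e:kappa} give
$\mu\le(\ell+1)\frac{r+2}{r+1}\eps^*+\ell\bar c$. The second upper bound follows because
$\eps_r\le\mu/2$.
\end{proof}

When energy is traded in a bounded number of lots, a value of $r$ that does not depend on $n$
gives the least core value exactly. Convexity is not needed here, so the users may have integer
variables.

\begin{proposition}\label{p:lots}
Assume that $f_a$ is linear and that, for some integer $\Delta\ge1$, each problem \eqref{e:w} has
an optimal solution whose net exports lie in $\{-\Delta,\dots,\Delta\}^m$. Let
$r=(4m\Delta+1)^m$ and $n\ge r+2$. Then the game is balanced if and only if $\eps_r\ge0$, and in
this case $\eps^*=\eps_r$.
\end{proposition}

\begin{proof}
Since $\eps_r\ge\hat\eps$, it suffices to show that $\eps_r\ge0$ implies $\hat\eps\ge\eps_r$. Fix
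$T\in\T$ with $|T|\ne n-1$, and use such optimal solutions in \eqref{e:K}. The $d_i$ are integer
vectors with maximum norm at most $2\Delta$ and zero sum. Partition $U$ into minimal nonempty
sets $U_j$ with $\sum_{i\in U_j}d_i=0$. Order each $U_j$ as in (F1). Its nonempty partial sums
lie in $\{-2m\Delta,\dots,2m\Delta\}^m$ and are distinct by minimality. Hence $|U_j|\le r$.

Let $T_j=T\cap U_j$. Applying \eqref{e:mix} to the indicator vectors of the sets $U_j$ and adding
gives $\sum_jL(T_j)\le L(T)$. By \eqref{e:gL},
\[
 g(T)\ge\sum_{j:\,T_j\ne\emptyset}g(T_j)\ge\eps_r\sum_{j:\,T_j\ne\emptyset}(|T_j|+1)
 \ge\eps_r(|T|+1).
\]
The same inequality for $|T|=n-1$ follows from the case $T=U$.
\end{proof}

\subsection{The unbalanced case}

If the core is empty, a single set $T$ is no longer enough, and several sets have to be combined.
Let
\[
 \Lambda=\Big\{\lambda\in\R_+^{\T}:\ \sum_{T\ni i}\lambda_T\le1\ \text{ for all }i\in U\Big\}
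\]
be the polytope of fractional packings of the users, and define
\begin{equation}\label{e:check}
 \check\eps=\min_{\lambda\in\Lambda}\
 \frac{\sum_{T\in\T}\lambda_T\,[v(N)-v(N\setminus T)]}{1+\sum_{T\in\T}\lambda_T}.
\end{equation}
The choice $\lambda=0$ shows that $\check\eps\le0$. In an allocation, we list the share of the
aggregator last.

\begin{theorem}\label{t:exact}
Consider any ESG.
\begin{enumerate}[a)]
\item For $\eps\le0$, these three conditions are equivalent:
\begin{enumerate}[(i)]
\item $C_\eps\ne\emptyset$;
\item $(-u,\,v(N)-\eps)\in C_\eps$ for some $u\in\R^U_+$ with $u(U)=-\eps$;
\item $\eps\le\check\eps$.
\end{enumerate}
\item $\check\eps=\min\{\eps^*,0\}$. Thus $\eps^*=\check\eps$ if the core is empty, and in all
cases
\[
 \eps^*=(\hat\eps)_++\check\eps .
\]
The minimum in \eqref{e:check} is attained by some $\lambda$ with at most $n$ positive entries.
\item If the core is empty, the largest share of the aggregator in the least core is
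$v(N)-\eps^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Condition (ii) trivially implies (i).

(i) $\Rightarrow$ (iii). Take $x\in C_\eps$ and put $u_i=(-x_i)_+$ for $i\in U$. Then
$u(U)\le-\eps$. Indeed, this is clear if $u=0$, and otherwise it is \eqref{e:core} for the set of
users with a negative share. Moreover, $g(T)-\eps\ge x(T)\ge-u(T)$ for all $T\in\T$. Every
$\lambda\in\Lambda$ therefore satisfies
\[
 \sum_T\lambda_T\,[g(T)-\eps]\ge-\sum_T\lambda_Tu(T)\ge-u(U)\ge\eps ,
\]
which means that $\eps\le\check\eps$.

(iii) $\Rightarrow$ (ii). Linear programming duality and (iii) give
\[
 \min\{u(U):\ u\ge0,\ u(T)\ge\eps-g(T)\ \text{ for all }T\in\T\}
 =\max_{\lambda\in\Lambda}\sum_T\lambda_T\,[\eps-g(T)]\le-\eps .
\]
Take a minimizer $u$ and increase one entry until $u(U)=-\eps$. Then $(-u,v(N)-\eps)$ sums to
$v(N)$ and satisfies \eqref{e:core}.

b) The first identity restates the equivalence of (i) and (iii). In the same way,
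$(\hat\eps)_+=(\eps^*)_+$ by the discussion after \eqref{e:core}. Adding the two gives the
formula. The minimizers in \eqref{e:check} are the minimizers over $\Lambda$ of the linear
function $\sum_T\lambda_T[g(T)-\check\eps]$. One of them is a vertex of $\Lambda$, and so has at
most $n$ positive entries.

c) Any $x\in C_{\eps^*}$ has $x_a=v(N)-x(U)\le v(N)-\eps^*$, and (ii) gives equality.
\end{proof}

The proof uses only \eqref{e:core}, so it applies to every game with a veto player. Part c) was
obtained by \citet[Section~6]{Bigi} under the additional assumption $\eps^*=\hat\eps$. Their
upper bound $\eps^*\le\frac12\min_Tg(T)$ is what \eqref{e:check} gives when a single set is used.
The next example shows that $n-1$ sets may be needed, even with one time step.

\begin{example}
Let $m=1$. Each of $n-1$ producers can send up to one unit and has fee $1/2$. One consumer with
no fee can receive up to $n-2$ units and earns $1$ per unit. Then $v(N)=(n-3)/2\ge0$. A set $T$
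of $k$ producers, with $1\le k\le n-2$, has $g(T)=k/2-1$. Every other $T\in\T$ has
$g(T)\ge v(N)$. Thus $g$ is negative only on single producers. The minimum in \eqref{e:check}
requires weight $1$ on each of them, and $\eps^*=-(n-1)/(2n)$.
\end{example}

\subsection{The least core value via energy prices}

Formula \eqref{e:check} still involves all coalitions. For convex data, it can be replaced, up to
a bounded error, by a problem in $m$ variables. Given prices $\pi\in\R^m$, let
\[
 \beta_i(\pi)=\max_{\xi\in D_i}\{\sigma_i(\xi)+\pi^\top e(\xi)\}-c_i
\]
be the net profit of user $i$, and define
\begin{equation}\label{e:price}
 \eps(\pi)=\min\Big\{v(N)-\sum_{i\in U}\beta_i(\pi),\
 \frac12\Big[v(N)-\sum_{i\in U}\beta_i(\pi)_+\Big]\Big\},\qquad
 \eps^\circ=\sup_{\pi\in\R^m}\eps(\pi).
\end{equation}
Each $\beta_i$ is convex, so $\eps(\cdot)$ is concave. Recall that $\check\eps=\eps^*$ when the
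core is empty.

\begin{theorem}\label{t:price}
Consider an ESG with convex data, and let $m'=\max\{m,2\}$.
\begin{enumerate}[a)]
\item $\check\eps\ge\eps^\circ$ if $v(N)\ge0$, and $\check\eps\ge\eps^\circ-\bar c$ in any case.
\item $\check\eps\le\eps^\circ+m'\bar c$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Fix $\pi$, and write $\beta_i=\beta_i(\pi)$ and $\eps=\eps(\pi)$. The net exports in
\eqref{e:w} sum to zero, so $w(R)-c(R)\le\beta(R)$ for all $R\subseteq U$. The case $R=U$ shows
that $\eps\le0$.

Choose $u\ge0$ with $u(U)=-\eps$ proportional to the vector of losses $(-\beta_i)_+$, or
arbitrarily if that vector is zero. Either $u_i\le(-\beta_i)_+$ for all $i$, or
$u_i\ge(-\beta_i)_+$ for all $i$. Accordingly, $\sum_i(\beta_i+u_i)_+$ equals
$\sum_i(\beta_i)_+$ or $\beta(U)-\eps$. By \eqref{e:price}, both are at most $v(N)-2\eps$. Hence
every $R\subseteq U$ satisfies
\begin{equation}\label{e:star}
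 w(R)-c(R)+u(R)\le v(N)-2\eps .
\end{equation}
Let $x=(-u,v(N)-\eps)$. Every coalition without $a$ receives at least $\eps$. Inequality
\eqref{e:star} reads $x(R\cup\{a\})\ge w(R)-c(R)+\eps$, which is the constraint of $C_\eps$ for a
proper coalition $R\cup\{a\}$ with $|R|\ne1$. A coalition $\{i,a\}$ has worth $0$. It receives at
least $\eps-\bar c$ by \eqref{e:star}, and at least $v(N)$ because $u_i\le-\eps$. Therefore
$x\in C_{\eps-\bar c}$, and $x\in C_\eps$ if $v(N)\ge0$. Now apply Theorem~\ref{t:exact}~a) and
take the supremum over $\pi$.

b) Let $\eps=\check\eps$ and take $u$ from Theorem~\ref{t:exact}~a)~(ii). Then \eqref{e:star}
holds whenever $|R|\ne1$; for $R=U$ this is because $\eps\le0$. We first prove that
\begin{equation}\label{e:Omega}
 \Omega:=\inf_\pi\sum_{i\in U}(\beta_i(\pi)+u_i)_+\le v(N)-2\eps+m'\bar c .
\end{equation}
Let $E_i\subset\R^{m+1}$ be the convex hull of the origin and of the points
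$(e(\xi),\sigma_i(\xi)-c_i+u_i)$ with $\xi\in D_i$. This set is compact, and
$(\beta_i(\pi)+u_i)_+$ is the maximum of $\omega+\pi^\top p$ over $(p,\omega)\in E_i$. By the
minimax theorem,
\[
 \Omega=\max\Big\{\sum_i\omega_i:\ (p_i,\omega_i)\in E_i,\ \sum_ip_i=0\Big\}.
\]
Write each point of an optimal solution as a convex combination, in which the origin has weight
$1-s_i$, and let $\xi_i\in D_i$ be the weighted average of the plans involved (take $\xi_i=o_i$
if $s_i=0$). Since $\sigma_i$ is concave,
\[
 s\in[0,1]^U,\qquad\sum_is_ie(\xi_i)=0,\qquad
 \Omega\le\sum_is_i\,[\sigma_i(\xi_i)-c_i+u_i].
\]
With the $\xi_i$ fixed, the last sum is linear in $s$. We may thus assume that $s$ is a vertex of
the polytope defined by the first two conditions, so that it has at most $m$ fractional entries.

Let $R$ be the support of $s$, with one more user added if the support is a singleton. Then
$|R|\ne1$, and at most $m'$ members of $R$ have $s_i<1$. The plans $s_i\xi_i+(1-s_i)o_i$ show
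that $w(R)\ge\sum_is_i\sigma_i(\xi_i)$. Also, $\sum_is_iu_i\le u(R)$ and
$\sum_is_ic_i\ge c(R)-m'\bar c$. Hence $\Omega\le w(R)-c(R)+u(R)+m'\bar c$, and \eqref{e:star}
gives \eqref{e:Omega}.

The sum in \eqref{e:Omega} is at least $\sum_i\beta_i(\pi)-\eps$ and at least
$\sum_i\beta_i(\pi)_+$. So any $\pi$ that comes within $\zeta>0$ of the infimum satisfies
$\eps(\pi)\ge\eps-m'\bar c-\zeta$. Letting $\zeta$ tend to zero completes the proof.
\end{proof}

\begin{remark}
The estimate becomes exact in relative terms for large replicated communities. Replacing every
user by $s$ copies multiplies $v(N)$ by $s$, as one sees by averaging the plans of the copies.
Thus $\eps^\circ$ is multiplied by $s$, while $m$ and $\bar c$ do not change. If $\eps^\circ<0$,
the least core value of the replicated community is therefore $s\eps^\circ+O(1)$ as
$s\to\infty$.
\end{remark}

\section{The complexity of approximating the least core value}\label{s:algo}

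With linear data, $\eps_r$ is obtained by solving $O(n^r)$ linear programs. Moreover, duality
turns a condition $\beta_i(\pi)\le B_i$ into a linear system in $\pi$, $B_i$ and the dual
variables of $D_i$. Hence, once $v(N)$ is known, a single linear program of polynomial size gives
$\eps^\circ$ and optimal prices. We now show that the guarantees of these two methods cannot be
improved. Approximating $\eps^*\ge0$ within a factor $\kappa$ means finding a number in
$[\eps^*,\kappa\eps^*]$.

\begin{theorem}\label{t:mult}
Fix $\ell\ge1$ and consider the ESGs with linear data, span $\ell$ and no fees.
\begin{enumerate}[a)]
\item For every fixed $\eta>0$, the value $\eps^*$ can be approximated in polynomial time within
a factor $(\ell+1)/2+\eta$. If $m$ is fixed, it can be approximated within a factor $1+\eta$.
\item If $\ell\ge2$, it is NP-hard to approximate $\eps^*$ within any constant factor smaller
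than $(\ell+1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Apply Theorem~\ref{t:nofee}~b) with a large constant $r$. If $n<r+2$, evaluate \eqref{e:hat}
directly.

b) Fix $\eta\in(0,1/6]$. Take an instance of (F2) with $C=2/\eta^3$, vertex set $V$ and
$k\le|V|$. Let $Q$ be the power of two with $k/\eta\le Q<2k/\eta$.

We need a list $\mathcal H$ of maps $h:V\to\{1,\dots,Q\}\times\{0,\dots,\ell\}$ such that, for a
uniformly random $h\in\mathcal H$, the values $h(i)$ are uniform and pairwise independent. Label
the vertices by distinct strings of $b=\lceil\log_2\max\{|V|,Q\}\rceil$ bits. For the first
component of $h$, take the first $\log_2Q$ bits of a random affine function over the field with
$2^b$ elements. For the second, take an independent random affine function of the $b$ bits modulo
$\ell+1$. The latter is pairwise independent because the difference of two labels has an entry
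$\pm1$. The size $|\mathcal H|=4^b(\ell+1)^{b+1}$ is polynomial in $|V|$.

The users are the vertices and two more users $A$ and $A'$, so $n=|V|+2$. There are three kinds
of periods.
\begin{itemize}
\item In one period of one step, $A'$ can send up to one unit. User $A$ can receive up to one
unit and earns $n$ per unit.
\item For each edge there is a period of one step, in which each endpoint can send up to one
unit. Again $A$ can receive up to one unit and earns $n$ per unit.
\item For each $h\in\mathcal H$ and $q\in\{1,\dots,Q\}$ there is a period of $\ell$ steps, with
$|V|$ devices of each type $j\in\{0,\dots,\ell\}$. A device of type $j\ge1$ can send up to one
unit at step $j$. A device of type $0$ can receive the same amount $z\in[0,1]$ at all $\ell$
steps, and earns $z/|\mathcal H|$. Vertex $i$ owns one device of type $j$ if $h(i)=(q,j)$, and
$A$ owns all remaining devices.
\end{itemize}
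This ESG has linear data, span $\ell$ and polynomial size.

If $T$ contains $A$, $A'$ or an edge, then $L(T)\ge n$. By \eqref{e:gL}, also $g(T)\ge n$, so
$g(T)/(|T|+1)\ge1/2$. Any other $T\in\T$ is an independent set, and causes no loss in the periods
of the first two kinds. The gain in a period of the third kind is $1/|\mathcal H|$ times the
number of available devices of the scarcest type. Hence, for an independent set $T$,
\[
 g(T)=L(T)=\mathbb E\sum_{q=1}^Q\max_{0\le j\le\ell}X_{qj},\qquad
 X_{qj}=|\{i\in T:h(i)=(q,j)\}| .
\]
In particular, $g(\{i\})=1$ for every vertex $i$.

Suppose that $\alpha\le k$. The sum $\sum_q\max_jX_{qj}$ is at least the number of distinct first
components of $h$ on $T$. This number is at least $|T|$ minus the number of pairs in $T$ with the
same first component. So every independent set satisfies
\[
 g(T)\ge|T|-\binom{|T|}{2}\frac1Q\ge(1-\eta)|T| .
\]
For $|T|\ge2$ this is at least $(|T|+1)/2$. Therefore $\eps^*=1/2$.

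Suppose instead that $\alpha\ge Ck$. Then some independent set has $|T|\ge Q/\eta^2$. Each
$X_{qj}$ has mean $\bar X=|T|/(Q(\ell+1))$ and, by pairwise independence, variance at most
$\bar X$. Jensen's inequality gives
\[
 \mathbb E\max_jX_{qj}\le\bar X+\mathbb E\Big(\sum_j(X_{qj}-\bar X)^2\Big)^{1/2}
 \le\bar X+\sqrt{|T|/Q}.
\]
Adding over $q$, we obtain
\[
 g(T)\le\frac{|T|}{\ell+1}+\sqrt{Q|T|}\le\Big(\frac1{\ell+1}+\eta\Big)|T| ,
\]
and hence $\eps^*\le1/(\ell+1)+\eta$. For any $\kappa<(\ell+1)/2$ and small enough $\eta$, an
approximation within $\kappa$ tells the two cases apart.
\end{proof}

\begin{remark}
The construction also works for $\ell=1$, and it shows that the constant $\ell$ in
Theorem~\ref{t:bal}~a) cannot be lowered. Give every user the fee
$c=1/(\ell+1)+2\eta\le1-\eta$. If $\alpha\le k$, then $L(T)\ge c|T|$ for all $T$ and the game is
balanced. If $\alpha\ge Ck$, some $g(T)$ is negative and the core is empty. In both cases
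$M^v(i)/c\ge(1-c)/c$ for all users, and $(1-c)/c$ tends to $\ell$ as $\eta\to0$. Thus, for every
constant $\ell'<\ell$, it is NP-hard to decide whether the core is empty, even when
$M^v(i)\ge\ell'c_i$ for all $i$.
\end{remark}

In the next statement $m$ is part of the input.

\begin{theorem}\label{t:add}
Consider the ESGs with linear data, $m\ge2$, $v(N)\ge0$ and an empty core.
\begin{enumerate}[a)]
\item An interval of length $m\bar c$ that contains $\eps^*$, and an allocation in
$C_{\eps^*-m\bar c}$, can be found in polynomial time.
\item For every fixed $\eta\in(0,1)$, it is NP-hard to find an interval of length
$(1-\eta)m\bar c$ that contains $\eps^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) By Theorem~\ref{t:price}, the interval $[\eps^\circ,\eps^\circ+m\bar c]$ contains $\eps^*$.
The allocation built in its proof from optimal prices lies in
$C_{\eps^\circ}\subseteq C_{\eps^*-m\bar c}$.

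b) Take a $k$-uniform hypergraph from (F3), with $\eta/4$ in place of $\eta$, and let
$P=\lceil4/\eta\rceil$. The time steps are the vertices, so $m=|V|$. Each vertex has $P$
producers, each of whom can send up to one unit at that step and has fee $1$. One consumer with
no fee chooses $z\in[0,1]$ and $y^-\in[0,P]^m$ subject to
\[
 y^-_j\ge(P-1)z\quad\text{for every vertex }j,\qquad
 \sum_{j\in F}y^-_j\ge(kP-k+1)z\quad\text{for every edge }F,
\]
and earns $kP^2mz$. Then $\bar c=1$ and $v(N)=kP^2m-Pm\ge0$.

Call $T\in\T$ \emph{free} if it consists of producers at distinct vertices that form an
independent set. After a set $T$ of producers leaves, $z=1$ remains feasible exactly when $T$ is
free. In that case $|T|\le m<n-1$, and so $g(T)=-|T|$. In particular, the core is empty.

If a set $T$ of producers is not free, then in some constraint the remaining supply is smaller
than the coefficient of $z$. Both are integers and the coefficient is at most $kP$. Hence
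$z\le1-1/(kP)$, and $L(T)\ge Pm\ge c(T)$. The same bound on $L(T)$ holds if $T$ contains the
consumer. By \eqref{e:gL}, $g(T)\ge0$ whenever $T$ is not free.

Since $g\ge-\alpha$, Theorem~\ref{t:exact} gives $\eps^*\ge-\alpha$. On the other hand, a maximum
independent set provides $P$ disjoint free sets. Giving them weight $1$ in \eqref{e:check} yields
$\eps^*\le-\alpha P/(P+1)$. Thus $\eps^*\ge-\eta m/4$ in the first case of (F3), while
\[
 \eps^*\le-(1-\eta/4)^2m\le-(1-\eta/2)m
\]
in the second. No interval of length $(1-\eta)m$ meets both ranges.
\end{proof}

\section{Conclusions}

The least core value of every energy sharing game is given by an exact formula, in which
fractional packings take the place of single coalitions when the core is empty. For convex data,
it can be estimated with an accuracy that depends on the time structure and on the fees, but not
on the size of the community. Unless $\mathrm P=\mathrm{NP}$, the factor $(\ell+1)/2$ without fees
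and the additive error $m\bar c$ in the unbalanced case are the limits of polynomial algorithms.

Both hardness proofs use long horizons. The best additive error for a fixed number of time steps
remains open. The minimum share of the aggregator, for which \citet{Bigi} give lower estimates,
has not been studied here.

\end{document}
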